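# The Price of Protection in Multi-resource Network Slicing: Sharp Bounds for Independent Markov-Modulated Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A slicing policy is *protective* if no slice ever has lower proportionally fair utility than static partitioning would give its current users. We determine the worst-case capacity cost of this guarantee when users are elastic, workloads are exponential, and arrivals are Markov-modulated Poisson and independent across slices. Suppose each user needs at most $k$ resources and no share exceeds $\sigma$. We give a policy that does not know the arrival rates, always gives every user at least its static rate, and is stable whenever all resource loads are below $1-\sqrt{\sigma\ln k}$, whatever the size of the network. For $V\ge2$ equal shares, its worst-case loss is optimal among all protective policies up to an absolute constant. It is asymptotically exactly optimal as $k\to\infty$ with $\ln k/V$ tending to a finite limit. When that limit is zero, the loss is $(1+o(1))\sqrt{\ln k/(2V)}$. For unmodulated Poisson arrivals, the loss is still positive for every $k\ge2$, and it has the same order as in the modulated case when $k\ge V^2$.

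## I. Introduction

A tenant who buys a share of an edge infrastructure expects never to do worse than with a dedicated partition of that size. It also expects to borrow capacity that others leave idle. The operator, for its part, wants to carry as much traffic as possible. These goals are compatible when each user needs one resource. When a user needs fronthaul, backhaul and computation together, spare capacity helps only if it is available on all three at once, and guarantees to other slices limit the operator's ability to arrange this. We ask how much capacity is lost as a result.

Our starting point is the work of Zheng and de Veciana [1], who extended share-based slicing [2] to multiple resources. They proved that the proportionally fair version of Share Constrained Slicing (1-SCS) protects every slice. They also asserted that it is stable whenever no resource is overloaded, which would mean that protection is free. We will see that no policy has both properties on all networks.

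Later work on slice guarantees includes GREET [3] and a study of isolation versus provisioning cost [4], in both of which a user draws on one resource. In cluster computing, the analogue of protection is the sharing incentive of Dominant Resource Fairness [5], and a conflict between isolation and utilization is known for fixed populations [6]. These works do not quantify the effect of protection on the stability region of a multi-resource network.

Without slices, fair bandwidth sharing is stable under the usual load conditions [7], [8]. Particular rules that favor nearly empty classes can be unstable under those conditions [8], [9]. Such examples leave open what the best rule honoring a given guarantee can achieve.

*Contributions:* We work with exponential workloads and independent Markov-modulated slices. We reduce the worst-case capacity of protective policies to one inequality for sums of independent random vectors. If the inequality holds, a new policy, Backlog-Proportional Lending (BPL), is stable. If it fails with one slice silent, then some network defeats every protective policy. Both statements hold for all share vectors.

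For equal shares, we evaluate the resulting loss up to an absolute constant for all $V,k\ge2$, and exactly in two asymptotic regimes. In particular, for fixed $k$, protection becomes free as slices become small. A separate lower bound covers the Poisson model of [1]. It matches our upper bound in order when $k\ge V^2$, but not for fixed $k$.

BPL draws on queue-proportional scheduling [10], [11], which has also been used for best-effort traffic in switches [12]. Our analysis uses the overload program of Egorova, Borst and Zwart [13] and adapts Massoulié's Lyapunov function [14]. The new idea is to lend capacity in a way that leaves the slices' entitlements almost unchanged, so that these entitlements stay almost independent.

*Paper organization:* Section II gives the model, the policy and the main theorem. Section III develops the static estimates, and Section IV proves stability. Section V proves the lower bounds and completes the main theorem. Section VI concludes.

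## II. Protective resource sharing in network slicing

### A. System model

We follow the notation of [1]. There are finite sets $\mathcal V$ of slices, $\mathcal R$ of unit-capacity resources, and $\mathcal C$ of user classes. Slice $v$ has a possibly empty set $\mathcal C^v$ of classes and a share $s_v>0$, where $\sum_v s_v=1$. Let $V=|\mathcal V|$ and $\sigma=\max_v s_v$.

Class $c$ needs an amount $d_c^r\ge0$ of resource $r$ per unit of rate. We assume that $\mathcal R_c=\{r:d_c^r>0\}$ has between $1$ and $k$ elements. A vector $\phi\ge0$ of class rates is feasible if $\sum_c d_c^r\phi_c\le1$ for all $r$.

Each slice has an environment $\xi^v(t)$, which is an irreducible finite continuous-time Markov chain. The environments are independent. Given the environments, users of the classes $c\in\mathcal C^v$ arrive as independent Poisson processes of rates $\nu_c(\xi^v(t))$, with stationary means $\nu_c>0$. Workloads are independent and exponential with means $1/\mu_c$. The traffic is called *Poisson* if every environment has a single state, as in [1]. Put $\rho_c=\nu_c/\mu_c$, and define the *load*
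$$L=\max_r\sum_c d_c^r\rho_c .$$

Let $N_c(t)$ and $N^v(t)$ be the numbers of users in class $c$ and in slice $v$. A policy chooses a feasible $\phi(t)$ from the history of $(N,\xi)$, with $\phi_c=0$ when $N_c=0$. It may depend on all parameters. Users of a class split its rate equally, and class-$c$ departures have intensity $\mu_c\phi_c$. A policy is *stable* if $\{N(t)\}_{t\ge0}$ is tight from every initial state.

We write $|x|$ for the $\ell_1$ norm. The letter $C$ denotes constants that may change from line to line and may depend on the network, but never on its state.

### B. Protection and its price

Static partitioning restricts the rates to
$$\mathcal P=\Big\{\zeta\ge0:\ \sum_{c\in\mathcal C^v}d_c^r\zeta_c\le s_v\ \text{ for all }v,r\Big\}.$$
For $x\in\mathbb R_+^{\mathcal C}$, let $\psi(x)$ maximize $\sum_c x_c\ln\zeta_c$ over $\mathcal P$. Terms with $x_c=0$ are omitted, and $\psi_c(x)=0$ for those classes. Since $\mathcal P$ is a product over slices, the rates of a slice depend only on its own coordinates of $x$. The amount of resource $r$ claimed by static partitioning is
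$$U_r(x)=\sum_c d_c^r\psi_c(x)\le1.$$

**Definition 1. Protection:** A policy is protective if, at all times and for every slice $v$,
$$\sum_{c\in\mathcal C^v}N_c\ln\phi_c\ \ge\ \sum_{c\in\mathcal C^v}N_c\ln\psi_c(N).$$

This is the guarantee of [1, Theorem 3] with equal intra-slice weights.

**Definition 2. Price of protection:** Consider networks with $V$ equal shares and at most $k$ resources per class. Let $1-\epsilon(V,k)$ be the largest $\theta\le1$ such that every such network with $L<\theta$ has a stable protective policy. Define $\epsilon_{\rm P}(V,k)$ in the same way for Poisson traffic.

Static partitioning itself can fail at any load above $1/V$, since one slice may supply all the traffic on a resource.

### C. Backlog-Proportional Lending

**Definition 3. Backlog-Proportional Lending (BPL):** Time is divided into rounds. Consider a round that starts, at local time $0$, with population $n$. Put
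$$m=\max\{1,|n|\},\qquad Q=(1+\ln m)^3,\qquad W_r=\sum_c d_c^r\,n_c/\mu_c .$$
For each class with $n_c>0$, let
$$\gamma_c(t)=\min_{r\in\mathcal R_c}\frac{1-U_r(N(t))}{W_r},\qquad \tau_c=\inf\Big\{t:\int_0^t\gamma_c\ge \frac Qm\Big\}.$$
Its *loan* is $\beta_c(t)=\gamma_c(t)n_c/\mu_c$ for $t<\tau_c$, and zero afterwards. Classes with $n_c=0$ get no loan. Every nonempty class is served at rate
$$\phi_c(t)=\psi_c(N(t))+\beta_c(t).$$
The round ends at $\tau=\min\{Q^2,\max\{1,\max_c\tau_c\}\}$, with $\tau=1$ if $n=0$.

The loans use at most $1-U_r$ of resource $r$, so BPL is feasible. Each user gets at least its static rate, so BPL is protective. It uses neither the arrival rates nor the environments.

A completed round removes, on average, about the same fraction $Q/m$ of every backlog. This matters because $\psi$ is invariant under scaling. Arbitrary loans would change the composition of the backlogs, and could thereby correlate the future claims of different slices.

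### D. Main result

Let $\mathrm{kl}(p\|q)$ be the relative entropy between Bernoulli laws, and put
$$\Delta(\kappa)=\sup\{|p-q|:\ \mathrm{kl}(p\|q)\le\kappa\}.$$
This is the optimal curve in Pinsker's inequality [15]. It is concave because $\mathrm{kl}$ is jointly convex, so it is continuous on $(0,\infty)$.

**Theorem 1.** *In the model of Section II-A, the following hold.*

*(a) For any shares, BPL is stable whenever $L<1-\sqrt{\sigma\ln k}$.*

*(b) We have $\epsilon(V,1)=0$, and for all $V,k\ge2$,*
$$\tfrac1{20}\min\Big\{1,\sqrt{\tfrac{\ln k}{V}}\Big\}\le\epsilon(V,k)\le\min\Big\{1,\sqrt{\tfrac{\ln k}{V}}\Big\}.$$

*(c) Let $V,k\to\infty$. If $\ln k/V\to0$, then*
$$\epsilon(V,k)=(1+o(1))\sqrt{\frac{\ln k}{2V}} .$$
*If $\ln k/V\to\kappa\in(0,\infty)$, then $\epsilon(V,k)\to\Delta(\kappa)$.*

*(d) There is an absolute constant $c_0>0$ such that, for all $V,k\ge2$,*
$$c_0\min\Big\{1,\sqrt{\tfrac{\ln(1+k/V)}{V}}\Big\}\le\epsilon_{\rm P}(V,k)\le\epsilon(V,k).$$

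*BPL achieves the upper bounds in (b) and (c).*

**Remark:** The total number of resources does not appear. With 100 equal slices and three resources per user, BPL is stable up to load $0.89$ on every topology, whereas static partitioning guarantees $0.01$. The lower bounds apply to policies that know all parameters and protect only slice utilities. Thus, in the regimes of (c), protecting each individual user without knowing the arrival rates costs asymptotically nothing more.

## III. Static Analysis

### A. Safe loads

Think of $u^v_r$ below as the claim of slice $v$ on resource $r$. At load $\theta$, the unclaimed capacity $1-U_r$ must carry a residual load of up to $\theta-\mathbb EU_r$. A borrower is limited by the worst of its resources.

**Definition 4. Safe load:** Given the shares and $k$, a number $\theta\in(0,1]$ is safe if
$$\mathbb E\min_{1\le r\le k}\frac{1-U_r}{\theta-\mathbb EU_r}\ \ge\ 1 \tag{1}$$
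whenever $U=\sum_v u^v$, the vectors $u^v\in[0,s_v]^k$ are independent, and $\mathbb EU_r<\theta$ for all $r$.

Any positive number below a safe load is also safe.

**Theorem 2.** *Each of the following numbers is safe, provided it is positive:*

*(i) $1-\sqrt{\sigma\ln k}$;*

*(ii) $1-t(1+6/\ln k)$, if $k\ge2$ and $t=\sqrt{(\sigma\ln k)/2}\le1/16$;*

*(iii) $(1-t)(1-ke^{-\kappa/\sigma})$, if $\kappa>0$ and $\Delta(\kappa)<t<1$.*

*Proof.* Let $A_r=1-U_r=\sum_v(s_v-u_r^v)$ and $a_r=\mathbb EA_r$. We drop the index $r$ where possible. For $w\ge0$, we have a bound of Hoeffding's type [16]:
$$\mathbb Ee^{-wA/\sigma}\le(1-a+ae^{-w})^{1/\sigma}. \tag{2}$$
To see this, write $A=\sum_v s_vy_v$ with $y_v\in[0,1]$. Since $s_v/\sigma\le1$, Jensen's inequality and convexity of the exponential give
$$\ln\mathbb Ee^{-ws_vy_v/\sigma}\le\frac{s_v}{\sigma}\ln\big(1-(1-e^{-w})\mathbb Ey_v\big).$$
Summing over $v$ and using concavity of the logarithm proves (2).

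(i) For $k=1$ and $\theta=1$, (1) is an equality. Otherwise put $\delta=\sqrt{\sigma\ln k}$, $\theta=1-\delta$ and $\lambda=\delta\theta/\sigma$. The ratio in (1) is $Y=A/(a-\delta)$. Take $w=\delta\theta/(a-\delta)\ge\delta$. Then $\lambda Y=wA/\sigma$ and $a(1-e^{-w})=\delta f(w)$, where
$$f(w)=\Big(1+\frac\theta w\Big)(1-e^{-w}),\qquad f'(w)=e^{-w}\Big[1-\theta\,\frac{e^w-1-w}{w^2}\Big].$$
The bracket decreases in $w$. Hence, on $[\delta,\infty)$,
$$f\ge\min\{f(\delta),f(\infty)\}=(1-e^{-\delta})/\delta.$$
By (2), $\mathbb Ee^{-\lambda Y}\le e^{-\delta/\sigma}$. Jensen's inequality now gives
$$e^{-\lambda\mathbb E\min_rY_r}\le ke^{-\delta/\sigma}=e^{-\lambda},$$
which is (1).

For (ii) and (iii), suppose $\theta\le1-t$, and put $x_r=a_r-t>0$. Since $a_r\le1$,
$$\frac{A_r}{\theta-\mathbb EU_r}\ge\frac{1-t}{\theta}\cdot\frac{A_r}{x_r}.$$
Also $\min_r A_r/x_r\ge1-\sum_r(1-A_r/x_r)^+$. So if $\mathbb E(1-A/x)^+\le q$ whenever $a>t$, then $(1-t)(1-kq)$ is safe when positive.

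We may assume $a<1$, since otherwise $A=1$ almost surely. Use (2) with $w=\ln\frac{a(1-x)}{x(1-a)}$, together with the inequality $(1-y)^+\le\min\{1,1/b\}e^{b(1-y)}$ for $y\ge0$ and $b>0$. This gives
$$\mathbb E(1-A/x)^+\le\min\Big\{1,\frac{\sigma}{wx}\Big\}\,e^{-\mathrm{kl}(x\|a)/\sigma}. \tag{3}$$
If $t>\Delta(\kappa)$, then $\mathrm{kl}(x\|a)>\kappa$. This proves (iii).

For (ii), there are two cases.

1. If $x\ge t$, then $wx\ge x\ln(1+t/x)\ge t/2$, and $\mathrm{kl}(x\|a)\ge2t^2$.
2. If $x<t$, then $\mathrm{kl}(x\|a)\ge t^2/(2a)\ge t/4\ge2t^2+t/8$, and $e^{-t/(8\sigma)}\le3\sigma/t$.

In both cases (3) is at most $q=(3\sigma/t)e^{-2t^2/\sigma}$. Since $kq=6t/\ln k$, (ii) follows. ∎

### B. Sensitivity of static partitioning

The map $\psi$ is discontinuous where classes empty, and nearly empty classes can hold a large rate. The next estimate remains useful for such classes.

**Lemma 1.** *Let $x,y\ge0$, and let $c$ be a class with $x_c,y_c>0$. Then $x_c/(C|x|)\le\psi_c(x)\le C$, and*
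$$\Big|\ln\frac{\psi_c(y)}{\psi_c(x)}\Big|\le\frac{2\,\|\sqrt x-\sqrt y\|_2}{(x_cy_c)^{1/4}} .$$

*Proof.* The optimality condition for $\psi(x)$ is
$$\sum_{c:x_c>0}x_c\,\zeta_c/\psi_c(x)\le|x|\qquad\text{for all }\zeta\in\mathcal P. \tag{4}$$
The first claim follows because $\mathcal P$ is bounded and contains a positive vector.

On the common support of $x$ and $y$, put $u'_c=\frac12\ln(x_c/y_c)$ and $u_c=u'_c+\ln(\psi_c(y)/\psi_c(x))$. Add (4) at $x$ with $\zeta=\psi(y)$ to (4) at $y$ with $\zeta=\psi(x)$, and subtract $2\sum_c\sqrt{x_cy_c}$. The result is
$$\sum_c\sqrt{x_cy_c}\,(e^{u_c}+e^{-u_c}-2)\le\|\sqrt x-\sqrt y\|_2^2 .$$
The same inequality holds with $u'_c$ in place of $u_c$, by direct expansion. Since $e^u+e^{-u}-2\ge u^2$, both $|u_c|$ and $|u_c'|$ are at most $\|\sqrt x-\sqrt y\|_2/(x_cy_c)^{1/4}$. ∎

### C. The overload point

A slice's traffic need not fit in its share. Following [13], let $\psi^*$ maximize $\sum_c\mu_c(\rho_c\ln\zeta_c-\zeta_c)$ over $\mathcal P$. Lowering a coordinate preserves membership of $\mathcal P$, so $0<\psi^*_c\le\rho_c$. Put $z_c=\mu_c(\rho_c-\psi_c^*)\ge0$. The optimality condition is
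$$\sum_c z_c(\zeta_c/\psi_c^*-1)\le0\qquad\text{for all }\zeta\in\mathcal P. \tag{5}$$
Define $\ell_c(x)=\ln(\psi_c(x)/\psi^*_c)$ and
$$H(x)=\sum_c x_c\ell_c(x)=\max_{\zeta\in\mathcal P}\sum_c x_c\ln(\zeta_c/\psi_c^*).$$
This is the Lyapunov function of [14] with $\psi^*$ in place of $\rho$. Since $\psi^*\in\mathcal P$, we have $0\le H(x)\le C|x|$.

**Lemma 2.** *For vectors $x,y$ with positive coordinates,*
$$0\le H(y)-H(x)-\sum_c(y_c-x_c)\ell_c(x)\le\sum_c\frac{(y_c-x_c)^2}{x_c}.$$

*Proof.* The middle expression equals $\sum_c y_c\ln t_c$, where $t_c=\psi_c(y)/\psi_c(x)$. It is nonnegative by optimality of $\psi(y)$. Moreover,
$$y_c\ln t_c=y_c\ln\frac{x_ct_c}{y_c}+y_c\ln\frac{y_c}{x_c}\le x_ct_c-2y_c+\frac{y_c^2}{x_c}.$$
Sum over $c$ and apply (4). ∎

## IV. Elastic Traffic Analysis

### A. The statically partitioned network

Let $\mathcal L$ and $P_t$ be the generator and semigroup of the chain $X=(n,\xi)$ under static partitioning. This chain may be transient. Its total jump rate is bounded by a constant $\Lambda$. By uniformization, $P_t=\mathbb E(\mathrm{Id}+\mathcal L/\Lambda)^{\Pi}$, where $\Pi$ is Poisson with mean $\Lambda t$. Differentiating in $t$ gives, for bounded $f$,
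$$|P_t\mathcal Lf|\le\|f\|_\infty\,\frac{\mathbb E|\Pi-\Lambda t|}{t}\le\|f\|_\infty\sqrt{\Lambda/t}. \tag{6}$$

Solve the Poisson equations $\mathcal Lg_c=\nu_c-\nu_c(\xi)$ on the finite environment space. Adding constants, we may assume $0\le g_c\le B$, where $B\ge1$. The corrected population $x(X)=n+g(\xi)$ satisfies
$$\mathcal Lx_c=\mu_c(\rho_c-\psi_c(n)), \tag{7}$$
and each of its coordinates jumps by at most $B$.

For small classes, the second-order term in Lemma 2 is not negligible. We remove it by truncating at many levels and averaging. For an integer $J\ge1$, put
$$K_j=2^{j+1}B,\qquad H_J(X)=\frac1J\sum_{j=1}^JH(x(X)\vee K_j),$$
where the maximum is taken coordinatewise. Also put
$$S=(JK_J)^2,\qquad D(X)=\|P_S\psi(X)-\psi^*\|_2 .$$
Thus $D$ measures how far the expected static rates, a time $S$ ahead, are from the overload point. Throughout this section, constants $C$ do not depend on $J$.

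**Proposition 1.** *There is $\kappa_0>0$ such that, for every $J$, some bounded function $F$ satisfies, at every state,*
$$\mathcal LH_J\le F,\qquad P_SF\le-\kappa_0D^2+C/J .$$

*Proof.* Fix a level $K=K_j$ and let $y=x\vee K$. A jump $x\to x'$ changes $y$ to $y'$, where
$$y_c'-y_c=\mathbf 1_{\{x_c>K\}}(x_c'-x_c)+e_c,\qquad 0\le e_c\le B\,\mathbf 1_{\{|x_c-K|\le B\}}. \tag{8}$$
Since $\ell_c\le C$, Lemma 2 and (7) give
$$\mathcal LH(x\vee K)\le\sum_{c:x_c>K}\mu_c(\rho_c-\psi_c(n))\ell_c(y)+C\sum_c\mathbf 1_{\{|x_c-K|\le B\}}+\frac CK .$$

If $x_c>K$, then $n_c\ge x_c/2$. Also $\|\sqrt y-\sqrt n\|_2^2\le|y-n|\le CK$. By Lemma 1, replacing $\ell_c(y)$ by $\ell_c(n)$ therefore costs at most $C\sqrt{K/x_c}$.

Each error has a bounded sum over the levels. Indeed, $\sum_{j:K_j<x_c}\sqrt{K_j/x_c}$ and $\sum_j1/K_j$ are geometric sums, and $x_c$ is within $B$ of at most one level. Put
$$\chi_c=\frac1J\#\{j:K_j<x_c\},\qquad \Gamma_c(u)=\mu_c(\rho_c-u)\ln(u/\psi_c^*).$$
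We have shown that
$$\mathcal LH_J\le\sum_{c:\chi_c>0}\chi_c\Gamma_c(\psi_c(n))+C/J .$$

The function $\Gamma_c$ is concave and vanishes at $\rho_c$. So the sum is at most $\sum_c\Gamma_c(p_c)$, where
$$p_c=\chi_c\psi_c(n)+(1-\chi_c)\rho_c\in(0,C].$$
Write $\mu_c(\rho_c-u)=\mu_c(\psi_c^*-u)+z_c$. For some $\kappa_0>0$ depending only on the network, this gives
$$\sum_c\Gamma_c(p_c)\le f(p):=-\kappa_0\|p-\psi^*\|_2^2+\sum_c z_c(p_c/\psi_c^*-1).$$
Take $F=f(p)+C/J$.

It remains to compare $p$ with $\psi$. Let $w_c=J^{-1}\sum_j\min\{x_c,K_j\}$, so that $0\le w_c\le K_J$. By (7) and (8),
$$|\mathcal Lw_c-\mu_c(p_c-\psi_c)|\le C/J.$$
Applying (6) to $w_c$ at time $S$ gives $|P_Sp-P_S\psi|\le C/J$. The function $f$ is concave, and Lipschitz on bounded sets. Hence
$$P_SF\le f(P_S\psi)+C/J.$$
Finally, $P_S\psi\in\mathcal P$ by convexity, so (5) gives $f(P_S\psi)\le-\kappa_0D^2$. ∎

### B. Stability

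**Theorem 3.** *If $\theta$ is safe and $L<\theta$, then BPL is stable. Moreover, the network regenerates at the empty state, with cycles of finite mean length.*

**Remark:** The Lyapunov function has two parts. When $D$ is small, safety makes the loans large enough to drain the backlog. When $D$ is large, static service decreases $H_J$. The loans cannot undo that decrease, because they shrink the population proportionally and $H$ is homogeneous and nonnegative.

*Proof.* Constants may now depend on $\theta$. Define
$$b_r=\theta-\sum_c d_c^r\psi_c^*,\qquad \|y\|=\max_r\frac1{b_r}\sum_c\frac{d_c^r|y_c|}{\mu_c},\qquad Y_c(n)=\min_{r\in\mathcal R_c}\frac{1-U_r(n)}{b_r}.$$
Since $L<\theta$, we have $b_r>\sum_c d_c^rz_c/\mu_c\ge0$. So $\|\cdot\|$ is a norm, and $\eta=(1-\|z\|)/4$ is positive.

*Step 1: independence.* Under static partitioning from a fixed state, the slices' claims at time $S$ are independent. Their means satisfy $\theta-P_SU_r\ge(1-CD)b_r$. If $CD<1$, apply (1) to the resources in $\mathcal R_c$, repeating one if there are fewer than $k$. This gives
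$$P_SY_c\ge1-CD. \tag{9}$$
If $CD\ge1$, then (9) is trivial.

*Step 2: coupling a round with the static network.* Consider a round that starts at $X_0=(n,\xi)$, with $m=|n|$ large and $J$ fixed. The largest class has $\gamma_c\le C/m$, so
$$Q/C\le\tau\le Q^2 .$$

Split the departures of a nonempty class into *static* departures, of intensity $\mu_c\psi_c(N)$, and *loan* departures, of intensity $\mu_c\beta_c$. Let $Z$ be the vector of loan departures during the round.

Construct a static chain $\hat X=(\hat N,\xi)$ from the same initial state, with the same arrivals and environments. Match its departures to the static departures of $N$ at rate $\mu_c\min\{\psi_c(N),\psi_c(\hat N)\}$. The remaining departures occur unmatched. Then $\hat X$ has generator $\mathcal L$ in the joint filtration, in which $\tau$ is a stopping time. The number $\Xi$ of transitions of the pair during the round is dominated by a Poisson variable of mean $C_0Q^2$, for a constant $C_0$.

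Let $\mathcal G$ be the event that

1. $\Xi\le2C_0Q^2$;
2. $Z_c=0$ whenever $n_c<\sqrt m$; and
3. no static departure of either process is unmatched.

The first condition fails with probability at most $e^{-Q^2/C}$. The second fails with probability at most $CQ/\sqrt m$, because $\mathbb EZ_c\le Qn_c/m$. Until one of the three conditions fails, $N$ and $\hat N$ differ by at most $CQ^2$, and only in coordinates of size at least $\sqrt m/2$. Lemma 1 then gives
$$|\psi(N)-\psi(\hat N)|\le CQ^2m^{-1/4}. \tag{10}$$
This bounds the rate of unmatched departures. Hence $\mathbb P(\mathcal G^c)\le CQ^4m^{-1/4}$.

Write $\mathrm{err}$ for any random term whose mean absolute value is $o(\mathbb E\tau)$ as $m\to\infty$, uniformly in the initial state. Since $Q$ is polylogarithmic in $m$, the Cauchy–Schwarz inequality gives
$$(Q^2+\Xi)\ln(m+\Xi)\,\mathbf 1_{\mathcal G^c}=\mathrm{err}. \tag{11}$$
This will cover all contributions from $\mathcal G^c$.

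For bounded $f$, the function $\int_0^SP_tf\,dt$ is bounded, and $\mathcal L$ maps it to $P_Sf-f$. Its Dynkin martingale has variance $O(\mathbb E\tau)$ at time $\tau$. As $\mathbb E\tau\to\infty$, we obtain
$$\int_0^\tau f(\hat X_t)\,dt=\int_0^\tau P_Sf(\hat X_t)\,dt+\mathrm{err}. \tag{12}$$

*Step 3: loan departures are proportional to the backlog.* The compensator of $Z_c$ is at most $Qn_c/m\le Q$. So $Z_c$ differs from it by at most $\sqrt Q$ in mean absolute value.

The compensator falls short of $Qn_c/m$ by at most $Q$. The shortfall is at most $Q/\sqrt m$ if $n_c<\sqrt m$. For the other classes it is zero on $\mathcal G\cap\{\tau<Q^2\}$, since there they never empty and their loans are completed. By Markov's inequality, $\mathbb P(\tau=Q^2)\le\mathbb E\tau/Q^2$. Therefore
$$\mathbb E\Big|Z-\frac Qmn\Big|\le C\Big(\sqrt Q+\frac{\mathbb E\tau}{Q}\Big)\le\frac{C\,\mathbb E\tau}{\sqrt Q}.$$
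Because $\ln m=o(\sqrt Q)$,
$$\Big|Z-\frac Qmn\Big|\ln m=\mathrm{err}. \tag{13}$$

*Step 4: drift of $H_J$.* Fix a level $K$. Put $y=x(X_\tau)\vee K$ and $\hat y=x(\hat X_\tau)\vee K$. Lemmas 2 and 1 give
$$H(y)-H(\hat y)\le-\sum_c(\hat y_c-y_c)\ell_c(y),\qquad|\ell_c(y)|\le C\ln|y| .$$
On $\mathcal G$, for large $m$, we have $\hat y-y=Z$ and $|y-n|=O(Q^2)$. By (11) and (13), we may replace $\hat y-y$ by $(Q/m)y$ at a cost of $\mathrm{err}$. Thus
$$H(y)-H(\hat y)\le-\frac QmH(y)+\mathrm{err}\le\mathrm{err}.$$
Average over the levels. Dynkin's formula for $\hat X$, Proposition 1 and (12) then give
$$\mathbb EH_J(X_\tau)-H_J(X_0)\le\mathbb E\int_0^\tau\Big(\frac CJ-\kappa_0D(\hat X_t)^2\Big)dt+o(\mathbb E\tau). \tag{14}$$

*Step 5: drift of the norm.* Put $I=\int_0^\tau D(\hat X_t)\,dt$. By (7), the martingale variance bound, and (12) applied to $\psi$,
$$\|\hat N(\tau)-n-\tau z\|\le CI+\mathrm{err}.$$
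On $\mathcal G$ we have $N(\tau)=\hat N(\tau)-Z$. So (13) gives
$$\|N(\tau)\|\le\Big(1-\frac Qm\Big)\|n\|+\tau\|z\|+CI+\mathrm{err}.$$

Since $\tau>1$, some class with $n_c>0$ has $\tau\le\tau_c$, and hence $\int_0^\tau\gamma_c\le Q/m$. Also $W_r\le b_r\|n\|$, so $\gamma_c\ge Y_c(N)/\|n\|$. Using (10), (12) and (9) in turn,
$$\frac Qm\|n\|\ge\min_c\int_0^\tau Y_c(N(t))\,dt\ge\tau-CI+\mathrm{err}.$$
Consequently, for a constant $C_1$ independent of $J$,
$$\mathbb E\|N(\tau)\|-\|n\|\le-4\eta\,\mathbb E\tau+C_1\mathbb EI+o(\mathbb E\tau). \tag{15}$$

*Step 6: conclusion.* Let $G(X)=\|n\|+MH_J(X)$, where $M=C_1^2/(4\kappa_0\eta)$. Then $C_1D-M\kappa_0D^2\le\eta$ for every value of $D$. Choose $J$ so that $MC/J\le\eta$, with $C$ the constant in (14). For all sufficiently large $m$, (14) and (15) give
$$\mathbb EG(X_\tau)-G(X_0)\le-\eta\,\mathbb E\tau .$$

The states at the starts of rounds form a countable Markov chain. The inequality holds outside a finite set, and $\mathbb EG(X_\tau)<\infty$ on that set. By Foster's drift argument [17], the expected real time to reach, or return to, this set is finite from every state.

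Fix an environment state $\xi_0$. From any state, the next round starts at $(0,\xi_0)$ with positive probability. So the expected time until a round starts there is also finite. Such starts are regeneration times, and a regenerative process with finite mean cycle length is tight. ∎

## V. Limits of protection

In this section the network starts empty, with stationary environments. We write $\langle f\rangle=t^{-1}\mathbb E\int_0^tf$. If some class $0$ has $\mu_0=1$ and $\limsup_{t\to\infty}\langle\phi_0\rangle<\nu_0$, then $\mathbb EN_0(t)$ grows linearly. This rules out stability, because $N_0(t)/t$ is bounded in $L^2$ for $t\ge1$.

We first show that protection prevents the operator from holding back the work of a slice that stays within its share.

**Lemma 3.** *Let $\zeta\in\mathcal P$ and $\eta\in(0,1)$ satisfy $\nu_c(\xi^v)\le(1-\eta)\mu_c\zeta_c$ for all $c\in\mathcal C^v$ and all environment states. Under any protective policy,*
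$$\sum_{c\in\mathcal C^v}N_c\frac{\phi_c}{\zeta_c}\ge N^v,\qquad\langle N^v\rangle\le\frac{|\mathcal C^v|}{\eta},\qquad\mathbb EN^v(t)=O(\sqrt t).$$

*Proof.* With sums over $\mathcal C^v$, protection and optimality of $\psi$ give
$$\sum N_c(\phi_c/\zeta_c-1)\ge\sum N_c\ln(\phi_c/\zeta_c)\ge0.$$
Hence the drift of $\sum N_c^2/(\mu_c\zeta_c)$ is at most
$$-2\eta N^v+\sum\frac{\nu_c(\xi^v)+\mu_c\phi_c}{\mu_c\zeta_c}.$$
Departures cannot outnumber arrivals, so the expected integral of the last sum over $[0,t]$ is at most $2|\mathcal C^v|t$. Both remaining claims follow. ∎

### A. Modulated traffic

**Theorem 4.** *Let $\theta\in(0,1]$. Suppose (1) fails for a family as in Definition 4 in which $u^{v_0}=0$ for some slice $v_0$. Then there is a network with the same shares, $k$ resources and $L<\theta$ in which no protective policy is stable.*

**Remark:** Apart from the silent slice, this is the converse of Theorem 3. The proof uses protection only through the backlog bounds of Lemma 3, which do not depend on the speed of the environments. It therefore applies to any weaker guarantee that gives such bounds.

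*Proof.* Replace each $u^v$ by its conditional expectation on a sufficiently fine finite partition of $[0,s_v]^k$. This preserves the means, and the left side of (1) remains a number $\pi<1$. Put $b_r=\theta-\mathbb EU_r$.

For $v\ne v_0$, let $\xi^v$ be redrawn from the law of $u^v$ at rate $\omega$. Give slice $v$ a class $(v,r)$ for each $r$ with $\mathbb Eu_r^v>0$. This class has unit demand on resource $r$ only, and arrival rate $(1-\eta)\xi_r^v$. Slice $v_0$ has a single class $0$, with $d_0^r=b_r$ and arrival rate $1-\eta$. All mean workloads are $1$. Every resource then has load $(1-\eta)\theta$.

Apply Lemma 3 with $\zeta_{(v,r)}=s_v$. For $v\ne v_0$, it gives $\langle N^v\rangle\le k/\eta$, whatever the value of $\omega$.

Let $r(\xi)$ minimize $(1-\sum_{v\ne v_0}\xi_r^v)/b_r$, and let $E_r$ be the indicator of $\{r(\xi)=r\}$. Dynkin's formula for $N_{(v,r)}E_r$ gives
$$\langle\phi_{(v,r)}E_r\rangle\ge(1-\eta)\,\mathbb E[\xi_r^vE_r]-\frac{V\omega k}{\eta}-o(1).$$
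Feasibility at resource $r(\xi)$ requires
$$\phi_0\le\sum_r\frac{E_r}{b_r}\Big(1-\sum_{v\neq v_0}\phi_{(v,r)}\Big).$$
It follows that
$$\limsup_{t\to\infty}\langle\phi_0\rangle\le\pi+\frac{\eta+V^2k^2\omega/\eta}{\min_rb_r}.$$
Choose $\eta$ small, and then $\omega$ small, so that the right side is below $1-\eta=\nu_0$. ∎

### B. Poisson traffic

**Theorem 5.** *Let the shares be equal and let $1\le h\le V-1$. Suppose $\delta>0$ and $w^1,\dots,w^k\in\{\pm1\}^h$ satisfy*
$$\max_r\ w^r\cdot y\ge\delta|y|\qquad\text{for all }y\in\mathbb R^h. \tag{16}$$
*Then $\epsilon_{\rm P}(V,k)\ge\delta h/(8V)$.*

**Remark:** Take $V=k=2$, $h=1$, $w^1=1$, $w^2=-1$ and $\delta=1$. The network below is then unstable under every protective policy at all loads in $(15/16,1)$. Since 1-SCS is protective, the stability assertion of [1, Theorem 6] does not hold as stated. Its fluid argument overlooks slices that are empty on the fluid scale but carry their full weight whenever they have a user. Adding slices without users does not change the 1-SCS allocation. So the worst-case loss of 1-SCS stays at least $1/16$ as $V$ grows, while that of BPL tends to zero.

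*Proof.* Here $\sigma=1/V$. Give each slice $v\le h$ two classes $v\pm$, each with arrival rate $\sigma/4$, and with demands $d^r_{v\pm}=(1\pm w_v^r)/2$. By (16), each of these classes uses some resource. Slice $V$ has one class $0$, with unit demand on every resource. All mean workloads are $1$, so every resource has load $L=\nu_0+h\sigma/4$.

Put $\Phi_v=\phi_{v+}+\phi_{v-}$ and $y_v=\phi_{v+}-\phi_{v-}$. Apply Lemma 3 with $\zeta_{v\pm}=\sigma$. It shows that $\Phi_v\ge\sigma$ whenever $N^v>0$, and that $\langle\Phi_v\rangle\to\sigma/2$. So the slice is empty for an expected fraction at least $1/2-o(1)$ of the time.

The numbers of transitions of $N^v$ from $0$ to $1$ and from $1$ to $0$ differ by at most one. When $N^v=1$, we have $|y_v|=\Phi_v$. Therefore
$$\langle|y_v|\rangle\ge\langle\Phi_v\mathbf 1_{\{N^v=1\}}\rangle\ge\frac\sigma2\cdot\frac12-o(1).$$

Feasibility and (16) give $\phi_0\le1-\frac12\sum_v\Phi_v-\frac\delta2|y|$. Hence
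$$\limsup_{t\to\infty}\langle\phi_0\rangle\le1-\frac{h\sigma}4-\frac{\delta h\sigma}8,$$
which is below $\nu_0$ whenever $L>1-\delta h\sigma/8$. ∎

Suitable sign vectors are known from the theory of random polytopes [18]. We include a short derivation.

**Lemma 4.** *There is an absolute constant $C_2\ge2$ such that, for integers $1\le j\le h$ and $k\ge hC_2^{\,j}$, condition (16) can be met with $\delta=\sqrt{j/(8h)}$.*

*Proof.* Split the coordinates into $j$ blocks of size at most $2h/j$. Fix $y$, and let $w$ be uniform on $\{\pm1\}^h$. For each block $b$, symmetry and the Paley–Zygmund inequality give
$$\mathbb P\big(w_b\cdot y_b\ge\tfrac12\|y_b\|_2\big)\ge3/32.$$
The blocks are independent, and $\sum_b\|y_b\|_2\ge\sqrt{j/(2h)}\,|y|$. So the halfspace $\{w:w\cdot y\ge\delta|y|\}$ has probability at least $p=(3/32)^j$.

The epsilon-net theorem [19, Ch. 10] states that, for a finitely supported probability measure on $\mathbb R^h$ and $p\le1/2$, some $O((h/p)\ln(1/p))$ points of its support meet every closed halfspace of measure at least $p$. The implied constant is absolute. Take these points, repeating some if necessary. ∎

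### C. Proof of Theorem 1

Theorems 2(i) and 3 give part (a), the identity $\epsilon(V,1)=0$, and the upper bound in (b). Theorems 2(ii) and 3 give the first upper bound in (c).

For the second, fix $\kappa'>\kappa$ and $t\in(\Delta(\kappa'),1)$. Since $ke^{-\kappa'V}\to0$, Theorems 2(iii) and 3 give $\limsup\epsilon(V,k)\le t$. Now let $t\downarrow\Delta(\kappa')$ and $\kappa'\downarrow\kappa$.

For the lower bounds, put $h=V-1$. In Theorem 4, let the variables $Vu_r^v$, $v\ne v_0$, be independent Bernoulli($q$). This gives
$$\epsilon(V,k)\ge\frac1V\,\mathbb E\max_{r\le k}(S_r-hq), \tag{17}$$
where the $S_r$ are independent Binomial$(h,q)$. The same maximum appears in lower bounds for prediction with expert advice [20], and the following estimates of it are standard.

*Part (b).* Take $q=1/2$. Let $T_r=2S_r-h$, a sum of $h$ fair signs, and let $T=\max_rT_r$. For $x>0$, put $p=\mathbb P(T_1>x)\le1/2$. Then $\mathbb P(T<-x)=p^k\le p^2$, while $\mathbb P(T>x)\ge2p-p^2\ge3p^2$. Hence $\mathbb ET\ge\frac23\mathbb ET^+$.

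Split each $T_r$ into $j=\min\{h,\lfloor\log_2k\rfloor\}$ blocks of size at least $h/(2j)$. Represent each block sum as a fair sign times an independent magnitude. By Khintchine's inequality, each magnitude has mean at least $\sqrt{h/(4j)}$. With probability at least $1-1/e$, some $r$ has all $j$ signs positive. The first such $r$ is independent of the magnitudes, so
$$\mathbb ET^+\ge\tfrac12(1-1/e)\sqrt{hj}.$$
Thus $\epsilon(V,k)\ge\mathbb ET/(2V)\ge\sqrt{hj}/(10V)$. The claim follows from $h\ge V/2$ and $j\ge\frac12\min\{V,\ln k\}$.

*Part (c).* Suppose first that $\ln k/V\to0$, and keep $q=1/2$. The moderate deviation principle gives $\ln\mathbb P(T_1\ge x\sqrt h)\sim-x^2/2$ when $x\to\infty$ and $x=o(\sqrt h)$. So for each fixed $\delta\in(0,1)$, we have $T\ge(1-\delta)\sqrt{2h\ln k}$ with probability tending to one. Also $\mathbb ET^-\le2^{1-k}\sqrt h$. By (17),
$$\epsilon(V,k)\ge(1-o(1))\sqrt{\ln k/(2V)}.$$

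Now suppose $\ln k/V\to\kappa>0$. Take $q<p$ with $\mathrm{kl}(p\|q)<\kappa$. Cramér's theorem gives $k\,\mathbb P(S_1\ge ph)\to\infty$, so (17) yields $\liminf\epsilon(V,k)\ge p-q$. The supremum of $p-q$ over such pairs is $\Delta(\kappa)$, by continuity of $\Delta$ and the symmetry $(p,q)\mapsto(1-p,1-q)$.

*Part (d).* The upper bound holds because Poisson traffic is a special case. For the lower bound, apply Theorem 5 in three ranges.

1. If $k\ge C_2V$, use Lemma 4 with $h=V-1$ and $j=\min\{h,\lfloor\log_{C_2}(k/V)\rfloor\}$.
2. If $C_2\le k<C_2V$, use Lemma 4 with $h=\lfloor k/C_2\rfloor$ and $j=1$.
3. If $2\le k<C_2$, use $h=1$, both signs, and $\delta=1$.

In the first range the bound is $\sqrt{hj}/(8\sqrt8\,V)$, which has the required order. In the other two it is at least an absolute constant times $\sqrt k/V\ge\sqrt{\ln(1+k/V)/V}$. ∎

## VI. Conclusions and future work

For independent Markov-modulated slices with $V\ge2$ equal shares and exponential workloads, the worst-case price of protection has order $\min\{1,\sqrt{\ln k/V}\}$. It depends on how many resources one user needs, and not on how many the network contains. A single policy attains this order without knowing the arrival rates, and attains the exact asymptotic price in the regimes of Theorem 1(c). The proof of Theorem 1(a) uses the shares one resource at a time. It therefore also covers positive shares that vary across resources, as proposed in [1], provided none exceeds $\sigma$.

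Three questions remain open. First, for Poisson traffic and fixed $k\ge2$, we have only placed the price between the orders $1/V$ and $1/\sqrt V$. Second, BPL sometimes leaves usable capacity idle, and we do not know whether a Pareto-efficient protective policy can match its guarantee. Third, our results concern stability, and the delay of BPL near its capacity limit remains to be analyzed.
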